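# The Gridless Identifiability Threshold of MIMO Radar with Random Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many targets a multiple-input multiple-output (MIMO) radar with $M$ randomly placed transmitters and $N$ randomly placed receivers can localize without ambiguity. Directions are continuous, gains are arbitrary, no separation is imposed, and one array must serve all scenes. For large $M$ and $N$ of comparable size, almost every array identifies every scene of up to $(1/3-o(1))MN$ targets from one pulse, whatever its aperture. For large apertures the constant $1/3$ is optimal. When the gains of different targets are linearly independent across pulses, the threshold is $2MN/3$, and MUSIC attains it. Below the one-pulse threshold, recovery is stable in noise, with a constant that depends on the array. The difficulty is that $MN$ measurements are generated by only $M+N$ random numbers, so the usual genericity arguments stop at order $M+N$ targets. We use Ax's theorem on exponentials to turn an ambiguity into a convex subdivision of the plane, to which counting arguments apply.

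**Index Terms**—MIMO radar, random arrays, direction of arrival estimation, identifiability, Kruskal rank.

## I. Introduction

An array can localize targets only if different scenes produce different measurements. A colocated MIMO radar with $M$ transmitters and $N$ receivers samples the field at the $MN$ pairwise sums of its element positions. If these form a filled half-wavelength array, one pulse identifies any $MN/2$ targets, but the aperture is tied to the number of elements. Spreading the elements improves resolution and risks ambiguities.

Rossi, Haimovich and Eldar [1] proposed placing the elements at random, and asked how many are needed as a function of the number $K$ of targets. For targets on a grid of $G$ points, with $G$ proportional to the aperture, their uniform guarantee requires $MN$ of order $K^2\log^2G$. Their non-uniform guarantee, based on Hügel, Rauhut and Strohmer [2], requires order $K\log^2G$, but concerns one scene fixed before the array is drawn.

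On a grid, noiseless uniqueness only requires finitely many determinants to be non-zero. With continuous directions, the targets can move until a determinant vanishes. Such higher-order ambiguities are a classical concern in array processing [3]. The identifiability theory of Wax and Ziskind [4] assumes that they are absent, and its application to MIMO radar [5] relies on filled virtual arrays. Gridless convex methods [6], [7] come with guarantees for a fixed, well-separated scene.

For independent random samples, uniform identifiability follows from a dimension argument: $2d+1$ samples identify an analytic model with $d$ parameters [8], [9]. That argument uses a fresh random variable for every equation, and a MIMO array has only $M+N$ of them. Applying it to the two physical arrays, and combining the results by the Khatri–Rao rank inequality [10], gives $K$ of order $M+N$. We know of no better uniform gridless bound for these arrays.

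This paper finds the threshold, including its constant. For large $M,N$ of comparable size and large aperture, it is
$$K=\frac{MN}{3}+\frac{\varrho}{2}+o(MN),$$
where $\varrho$ is the rank of the matrix of target gains. The positive half holds at every aperture. Thus, with one pulse, an unlimited aperture costs one third of the capacity of the filled array, and no logarithmic factor. We also prove a bound with a weaker constant for all $M,N$, which extends to transceiver arrays and covariance measurements. These results concern identifiability and stability. They do not estimate the stability constant, and they do not establish the restricted isometry property asked for in [2].

The proofs start from Ax's functional version of Schanuel's conjecture [11]. Its use for generic exponents goes back to Bays, Kirby and Wilkie [12], and Gallinaro [13] used tropical geometry to solve systems of exponential sums. Our Lemma 5 is a quantitative relative of Ran's theorem on sums of non-degenerate subvarieties [14]. To our knowledge, the reduction to planar subdivisions and the resulting bounds are new.

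Section II gives the model, and Section III relates localization to zeros of exponential polynomials. Section IV states the guarantees, and Section V concludes. Proofs are in the Appendix.

We write $\mathrm i=\sqrt{-1}$, $[S]=\{1,\dots,S\}$, and $e_j$ for the $j$-th standard basis vector. The transpose is $(\cdot)^T$, and $\langle\sigma,\tau\rangle$ is the sum of the entrywise products of two vectors or matrices.

## II. System Model

### A. MIMO Radar Model

We use the far-field, narrowband model of [1], with orthogonal waveforms. The virtual aperture is $Z$ wavelengths. Transmitter $m$ is at $Z\xi_m/2$ and receiver $n$ is at $Z\zeta_n/2$, where $|\xi_m+\zeta_n|\le1$. The steering vector of a direction $\theta\in[-1,1]$ has entries
$$a(\theta)_{mn}=\exp\big(\mathrm i\pi Z\theta(\xi_m+\zeta_n)\big).$$
After matched filtering, $P$ pulses give
$$Y=[a(\theta_1),\dots,a(\theta_K)]\,X+E,$$
where $X\in\mathbb C^{K\times P}$ holds the gains and $E$ is noise.

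There are $S=M+N$ antennas. We assume only that the position vector $p=(\xi,\zeta)\in\mathbb R^S$ has a probability density. This includes the i.i.d. placement of [1].

### B. Problem Formulation

A *scene* consists of distinct directions $\theta_1,\dots,\theta_K$ and a gain matrix without zero rows. It is *identifiable* if no other scene with at most $K$ targets gives the same noiseless $Y$. We seek the largest $K$ for which, with probability one over $p$, all scenes are identifiable.

## III. Gridless Localization Framework

### A. Ambiguities

The *Kruskal rank* $\kappa$ is the largest integer such that any $\kappa$ steering vectors with distinct directions are linearly independent. It governs identifiability through a known criterion.

**Proposition 1** ([4], [15]). *Let $1\le\varrho\le\min(K,P)$. All $K$-target scenes with $\operatorname{rank}X=\varrho$ are identifiable if and only if $2K<\kappa+\varrho$.*

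Dependence of $L$ steering vectors imposes $2(MN-L+1)$ real equations on $L$ directions, which suggests $\kappa\approx2MN/3$. For a MIMO array these equations need not be independent. If $M=2$, for example, the two transmitters give identical data for directions that are multiples of $2/(Z(\xi_1-\xi_2))$. Hence $\kappa\le MN/2$ once $Z$ is large. A proof must control all such coincidences.

### B. Exponential Polynomials

An *exponential polynomial of order $L$* is a function
$$f(s)=\sum_{k=1}^H x_k(s)e^{\mathrm i\omega_ks},\qquad \sum_{k=1}^H(1+\deg x_k)=L,$$
with distinct real $\omega_k$ and non-zero complex polynomials $x_k$. A dependence among steering vectors is such a function, with constant $x_k$ and $\omega_k=\pi Z\theta_k$, that vanishes at every $\xi_m+\zeta_n$. Allowing all real frequencies treats all apertures at once. Allowing polynomial coefficients covers limits in which targets merge.

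## IV. Recovery Guarantees

### A. Zeros on the virtual array

The virtual positions are $t^Tp$, where $t$ ranges over the $MN$ vectors $e_m+e_n$ with $m$ a transmitter and $n$ a receiver. These vectors lie on a sphere, so no three are collinear. Our first result uses only this property.

**Theorem 1.** *Let $T\subset\mathbb Z^S$ be finite, with no three collinear points. For almost every $p\in\mathbb R^S$, every exponential polynomial of order $L$ vanishes at no more than $6(L-1)$ of the points $t^Tp$, $t\in T$.*

*Proof.* See Appendices A and B. ∎

Thus $MN\ge12K$ suffices for uniform identifiability, for all $M$, $N$ and $Z$. The next two theorems give the exact constant.

**Theorem 2.** *Fix $a\ge1$ and $\epsilon\in(0,2/3)$, and let $M,N$ be sufficiently large with $1/a\le M/N\le a$. Almost surely, no exponential polynomial of order at most $(2/3-\epsilon)MN$ vanishes at all the points $\xi_m+\zeta_n$.*

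*Proof.* See Appendix C. ∎

**Theorem 3.** *For all $M,N$, almost surely there is $Z_0$ such that, for all $Z\ge Z_0$,*
$$\kappa<2\lceil MN/3\rceil+4\min(M,N).$$

*Proof.* See Appendix D. ∎

### B. Uniform recovery

Proposition 1 and Theorems 2 and 3 give the main result.

**Corollary 1 (Identifiability threshold).** *Fix $a\ge1$ and $\epsilon\in(0,1/3)$, and let $M,N$ be sufficiently large with $1/a\le M/N\le a$. Almost surely, the following hold for all $K$ and all $1\le\varrho\le\min(K,P)$:*

1. *If $K\le(1/3-\epsilon)MN+\varrho/2$, every $K$-target scene of rank $\varrho$ is identifiable, at every aperture.*
2. *If $K\ge(1/3+\epsilon)MN+\varrho/2$ and $Z\ge Z_0$, some such scene is not identifiable.*

For one pulse, or for fully coherent targets, the threshold is $MN/3$. A balanced array therefore needs about $\sqrt{12K}$ antennas in total.

For Swerling II targets with $P\ge K$, we have $\varrho=K$ almost surely, and the threshold is $2MN/3$. When $\varrho=K<\kappa$, the only steering vectors in the column space of the noiseless $Y$ are the true ones. MUSIC therefore attains this threshold. The same figure appears in [5] for a different quantity, the one-snapshot capacity of a filled array for almost every scene.

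### C. Recovery in noise

For $P=1$, a scene determines the field $f(s)=\sum_kx_ke^{\mathrm i\pi Z\theta_ks}$ on the whole aperture $|s|\le1$.

**Corollary 2 (Uniform stability).** *Suppose that $12K\le MN$, or that $K\le(1/3-\epsilon)MN$ in the setting of Corollary 1. Almost surely, for each $Z$ there is a finite $C=C(p,Z,K)$ with the following property. If the scene has at most $K$ targets and $\|E\|_2\le\sigma$, then the field $\hat f$ of any scene with at most $K$ targets that fits $Y$ within $\sigma$ satisfies*
$$\sup_{|s|\le1}|\hat f(s)-f(s)|\le C\sigma.$$

*Proof.* See Appendix E. ∎

The random array thus supplies the data of a filled array of the same aperture. The noise amplification is bounded independently of the separation and dynamic range of the targets.

### D. Other array configurations

Theorem 1 applies to any pattern on a sphere. For $N$ transceivers, the vectors $e_m+e_n$ with $m<n$ show that $N(N-1)\ge24K$ suffices.

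For uncorrelated targets, the covariance of the virtual array samples an exponential polynomial of order $K$ at the points $\xi_m-\xi_{m'}+\zeta_n-\zeta_{n'}$ with $m\ne m'$ and $n\ne n'$. White noise does not affect these entries. Almost surely, the covariance therefore determines all directions and powers whenever
$$M(M-1)N(N-1)\ge12K.$$
In this setting order $K^{1/4}$ antennas suffice.

## V. Conclusions

Although a random MIMO array has only $M+N$ free positions, it meets the dimension count for $MN$ sensors to leading order. For comparable $M,N$ and large aperture, its Kruskal rank is $(2/3+o(1))MN$. This fixes the number of targets that can be localized uniformly, for every rank of the gain matrix. Explicit bounds on $C$ and $Z_0$, and an efficient one-pulse algorithm that reaches the threshold, remain open.

## VI. Appendix

### A. Analytic families of ambiguities

Let $T\subset\mathbb Z^S$ be finite with no three collinear points. Throughout Appendices A–C, assume that for a non-null set of $p$, some exponential polynomial of order at most $L$ vanishes at all $t^Tp$, $t\in T$. We bound $|T|$.

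Fix the number $H$ of frequencies and the degrees. The solutions $(p,\omega,x)$ with distinct frequencies and non-zero leading coefficients form a real-analytic set, hence a countable union of analytic manifolds. By Sard's theorem, for some choice of degrees, one of these manifolds projects submersively to $p$ at some point. So on a ball $U$ we may take $\omega$ and the coefficients of the $x_k$ to be analytic functions of $p$.

Put $z_{kj}=e^{\mathrm i\omega_kp_j}$, $z_{k,t}=\prod_jz_{kj}^{t_j}$ and $x_{k,t}=x_k(t^Tp)$. Then
$$\sum_kx_{k,t}z_{k,t}=0,\qquad\sum_k\bar x_{k,t}z_{k,t}^{-1}=0\qquad(t\in T).\tag{1}$$

Let $\mathbb F$ be the fraction field of the complex-valued real-analytic functions on $U$. For a subfield $\mathbb E$, an identity of differentials *over $\mathbb E$* means an identity in the space $\Omega_{\mathbb F/\mathbb E}$ of Kähler differentials. We use three standard facts:

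- Elements are algebraically independent over $\mathbb E$ exactly when their differentials are linearly independent.
- Adjoining elements to $\mathbb E$ takes the quotient by their differentials.
- Linear functionals on $\Omega_{\mathbb F/\mathbb E}$ are the derivations of $\mathbb F$ that kill $\mathbb E$.

Write $\operatorname{dlog}u=\mathrm du/u$. We also use the following result.

**Ax–Rosenlicht lemma** ([11], [16, Prop. 4]). *Let $c_1,\dots,c_h\in\mathbb E$ be linearly independent over $\mathbb Q$. If $\sum_bc_b\operatorname{dlog}u_b+\mathrm dw=0$ over $\mathbb E$, then $w$ and all $u_b$ are algebraic over $\mathbb E$.*

Define the space of relations
$$R=\{r\in\mathbb Q^{H\times S}:\ \omega(p)^Trp\text{ equals a constant }c(r)\text{ on }U\}.$$
A rational subspace and its span over a larger field are denoted by the same letter. We write $Rq$ for the span of the vectors $rq$, $r\in R$. For an integer matrix $r$, we write $z^r=\prod z_{kj}^{r_{kj}}$, and likewise for vectors.

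The next lemma is the differential form of Ax's theorem, and the proof is his.

**Lemma 1.** *A matrix $\sigma\in\mathbb F^{H\times S}$ satisfies $\langle\sigma,\operatorname{dlog}z\rangle=\mathrm i\langle\sigma p,\mathrm d\omega\rangle$ over $\mathbb C(p)$ if and only if $\sigma\in R$.*

*Proof.* Both sides vanish on $R$. Let integer matrices $r_l$ form a basis of a complement of $R$. Over $\mathbb C$, put $\eta_l=\operatorname{dlog}z^{r_l}-\mathrm d(\mathrm i\omega^Tr_lp)$. We must show that $\sum f_l\eta_l=\sum g_j\,\mathrm dp_j$ forces all $f_l=0$.

Each $\eta_l$ vanishes on the derivation $\partial_j=\partial/\partial p_j$, so $g_j=0$. Take a shortest non-trivial relation, normalized to have a coefficient equal to $1$. The Lie derivative $f\,\mathrm dg\mapsto\partial_jf\,\mathrm dg+f\,\mathrm d\partial_jg$ kills every $\eta_l$, so $\sum(\partial_jf_l)\eta_l=0$. This relation is shorter, hence trivial, and all $f_l$ lie in $\mathbb C$.

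Write $f_l=\sum_bc_bn_{lb}$, with integers $n_{lb}$ and $\mathbb Q$-independent $c_b\in\mathbb C$. By the Ax–Rosenlicht lemma, each $z^{\sum_ln_{lb}r_l}$ is constant. So $\sum_ln_{lb}r_l\in R$, and all $n_{lb}$ vanish, a contradiction. ∎

Let $\mathcal A$ be the set of $(q,\gamma)\in\mathbb R^S\times\mathbb R^H$ such that $\dim Rq$ is maximal and
$$\gamma^Trq=c(r)\qquad(r\in R).\tag{2}$$
This linear system in $\gamma$ is solvable for $q\in U$, and hence whenever $\dim Rq$ is maximal. Thus $\mathcal A$ is a bundle of affine spaces over a dense open set of $q$. Its tangent vectors $(v,\beta)$ are the solutions of
$$\gamma^Trv+\beta^Trq=0\qquad(r\in R),\tag{3}$$
and every $v$ occurs. A dense part of $\mathcal A$ has a rational parametrization, and $\mathcal A$ contains points $(p,\omega(p))$. So the $\gamma_k$ are distinct on a dense open subset.

Call $(q,\gamma,v)\in\mathcal A\times\mathbb R^S$ *admissible* if:

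- the $\gamma_k$ are distinct;
- the planar points $w_t=(t^Tq,t^Tv)$ are distinct, with no three collinear;
- there are $\alpha,\beta\in\mathbb R^H$, with $\beta$ satisfying (3), such that the minimum in
$$g(X,Y)=\min_k(\alpha_k+\beta_kX+\gamma_kY)\tag{4}$$
is attained at least twice at $w_t$, for all but at most $L-H$ elements $t\in T$.

**Lemma 2.** *Admissible triples are dense in $\mathcal A\times\mathbb R^S$.*

*Proof.* The first two conditions hold on a dense open set. We verify the third for a dense set of $q$ and all $\gamma,v$.

Let $\mathcal N\supset R$ be the space of $\sigma$ with $\langle\sigma,\operatorname{dlog}z\rangle=0$ over $\mathbb C(p)$. Suppose $\sigma\in\mathcal N$ and $\sigma p\in Rp$. After subtracting an element of $R$ we have $\sigma p=0$, so Lemma 1 gives $\sigma\in R$. Hence
$$\dim\mathcal Np=\dim Rp+\dim(\mathcal N/R).$$
Considering a non-zero minor shows that $\dim\mathcal Nq\ge\dim\mathcal Np$ for all rational $q$ outside a hypersurface. Also $\dim Rq\le\dim Rp$. For these $q$, the rational space $\mathcal K=\{\sigma:\sigma q\in Rq\}$ therefore satisfies $\mathcal K\cap\mathcal N=R$.

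Let integer matrices $r_l$ form a basis of $\mathcal K$ modulo $R$. Then the $z^{r_l}$ are algebraically independent over $\mathbb C(p)$. Choose $\beta^0$ satisfying (3), and put $\varphi=\gamma v^T+\beta^0q^T$. There is a monomial valuation $\nu$, trivial on $\mathbb C(p)$, with $\nu(z^{r_l})=\langle\varphi,r_l\rangle$. Extend it to a real-valued valuation of $\mathbb F$.

The matrix $(\nu(z_{kj}))-\varphi$ annihilates $R$ and every $r_l$, hence all of $\mathcal K$. In particular it annihilates every $\sigma$ with $\sigma q=0$, so it has the form $\beta^1q^T$. The vector $\beta=\beta^0+\beta^1$ satisfies (3), and
$$\nu(z_{k,t})=\beta_kt^Tq+\gamma_kt^Tv.$$

Let $\alpha_k$ be the least valuation of a coefficient of $x_k$. The elements $t^Tp$ have distinct residues, so $\nu(x_{k,t})=\alpha_k$ for all but $\deg x_k$ values of $t$. This excludes at most $L-H$ values in total. For every other $t$, the vanishing sum in (1) must have two terms of least valuation. ∎

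### B. Proof of Theorem 1

Take an admissible triple. The two-dimensional regions on which one function in (4) is least are convex. We call them *cells*, and there are at most $H$ of them. Their adjacency graph is simple and planar, so the subdivision has at most $3(H-1)$ edges.

Call $w_t$ *marked* if the minimum is attained twice there. The slopes are distinct, so $g$ is not differentiable at a marked point, and the point lies on an edge. Each edge holds at most two marked points. Hence
$$|T|\le(L-H)+6(H-1)\le6(L-1).$$
Apply this to every subset of the given pattern and every $L$, and discard the resulting countable union of null sets. ∎

### C. Proof of Theorem 2

Now $T$ is the MIMO pattern, and we identify $t=e_m+e_n$ with the pair of antennas $(m,n)$. Suppose $L\le(2/3-\epsilon)MN$. Set
$$\delta=\frac{\epsilon}{8a},\qquad B=\frac S\delta,\qquad D=40B\ln S.$$
Implied constants may depend on $a$ and $\epsilon$, and $S$ is large. Note that $4L\le S^2\le4aMN$.

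For $J\subset[S]$, let $R_J$ consist of the matrices in $R$ whose columns outside $J$ vanish. Define
$$\mathcal V_J=\mathbb Q(p)^H/R_Jp,\qquad\rho(J)=\dim\mathcal V_J.$$
Thus $\rho(J)$ counts the frequencies left free by the relations supported on $J$. It cannot decrease when $J$ shrinks. Steps 1 and 2 show that $\rho(J)$ is large for some $J$ containing most antennas. Steps 3–5 then count equations.

#### 1) Short cycles

For an admissible triple, form a multigraph $\mathcal G$ whose vertices are the cells. Each marked point $w_t$ gives one edge, labeled $t$, between two cells that contain it. Draw this edge by joining $w_t$ to fixed interior points of the two cells. This is a plane drawing. Two parallel edges count as a cycle of length two.

**Lemma 3.** *There is a non-empty open set $W$ with the following property. For every admissible triple with $(q,v)\in W$, the graph $\mathcal G$ has at least $MN/60$ edge-disjoint cycles of length at most $10$, in each of which no two edges share an antenna.*

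*Proof.* There is a family of $S^{O(1)}$ closed rectangles, each of area $O(S^{-1.9})$, such that every triangle in $[-1,3]^2$ of area at most $S^{-1.9}$ lies in one of them. To obtain it, enclose the triangle in a rectangle of twice its area, thicken by $S^{-1.9}$, and round the parameters.

For a region $\Sigma$, consider the bipartite graph on the antennas whose edges are the $t$ with $w_t\in\Sigma$. We claim that, for some $(q,v)\in(0,1)^{2S}$ and a constant $C_1$:

(∗) If $\Sigma$ is a union of $b\le S^{0.2}$ of the rectangles, then fewer than $C_1b$ antennas lie in components with two or more edges.

Choose $(q,v)$ uniformly at random. If (∗) fails for $\Sigma$, the graph contains a forest on $j\ge C_1b$ vertices with at least $2j/3$ edges. Exposing vertices outward from roots shows that a given such forest occurs with probability at most $|\Sigma|^{2j/3}$. There are at most $\binom Sj(j+1)^{j-1}\le(2eS)^j$ forests on $j$ vertices, and $|\Sigma|=O(S^{-1.7})$. So the failure probability is at most $\sum_{j\ge C_1b}S^{-j/10}$. For large $C_1$, a union bound over the $S^{O(b)}$ regions and over $b$ proves the claim. The rectangles are closed, so (∗) persists on an open set $W$.

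Restrict the subdivision to $[-1,3]^2$ and triangulate each cell by diagonals. This gives $O(S^2)$ triangles, each containing at most six marked points. Their adjacency graph is planar with degrees at most three.

We use the separator theorem in the following form [17, Thm. 2]. From a planar graph with $V$ vertices and non-negative vertex costs of total at most $1$, one can remove $O(\sqrt{V/\eta})$ vertices so that each component has cost at most $\eta$. Give a triangle the cost $\text{area}/32+1/(2V)$, and take $\eta=S^{-1.9}/32$. After $O(S^{1.95})$ triangles are removed, each remaining component, called a *piece*, has area at most $S^{-1.9}$ and contains $O(S^{0.1})$ triangles.

Discard the $O(S^{1.95})$ marked points in removed triangles. Every other marked point belongs to one piece, and that piece contains a triangle of each of its two cells. The triangles of a cell form a tree of degree at most three. So the number of cell–piece incidences is at most $H+O(S^{1.95})$.

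Suppose a piece shares $b$ sides with removed triangles. Then $1\le b=O(S^{0.1})$, and the sum of $b$ over all pieces is $O(S^{1.95})$. The boundary of the piece consists of $O(b)$ segments. By vertical decomposition it is a union of $O(b)$ triangles, so $O(b)$ of the rectangles cover it.

Let $d_j$ be the number of marked points of the piece that use antenna $j$. By (∗), only $O(b)$ antennas have $d_j\ge2$. Applying (∗) to each pair of rectangles gives $\sum_jd_j(d_j-1)=O(b^2)$. By Cauchy–Schwarz, $O(b^{3/2})$ marked points of the piece share an antenna with another one. This number is also $O(S^{0.1})$, and hence is $O(bS^{1/30})$. Discard these points, which number $o(S^2)$ in total.

At least $MN-(L-H)-o(S^2)$ edges remain, and edges in the same piece share no antenna. Within each piece, repeatedly remove cycles of length at most $10$. By Euler's formula, a plane graph without such cycles has at most $11/9$ edges per vertex. The removed cycles therefore contain at least
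$$MN-(L-H)-\tfrac{11}9H-o(S^2)\ge\tfrac5{27}MN-o(S^2)$$
edges, which proves the lemma. ∎

#### 2) Many frequencies are free

**Lemma 4.** *Some $J$ that omits at most $\delta S$ antennas has $\rho(J)>D$.*

*Proof.* Suppose not. Let $C$ be a cycle with cells $k_1,\dots,k_\ell$, in which $t_l$ joins $k_l$ to $k_{l+1}$, indices taken modulo $\ell$. Put
$$r_C=\sum_l(e_{k_l}-e_{k_{l+1}})t_l^T,\qquad\lambda_C(q,\gamma)=\gamma^Tr_Cq.$$
Adding the ties in (4) around $C$ cancels $\alpha$ and gives $\gamma^Tr_Cv+\beta^Tr_Cq=0$. That is, $\lambda_C$ is stationary along the tangent vector $(v,\beta)$.

We also have $\lambda_C\ne0$. Indeed, $\lambda_C=\oint\partial_Yg\,dX$ along the simple polygon that draws $C$. Up to sign, this is the integral over $X$ of the total drop of $\partial_Yg$ along the vertical chords of the polygon. All drops are non-negative, by concavity. The interior of the polygon meets the interiors of two cells, so it contains part of an edge of the subdivision. Since the $\gamma_k$ are distinct, that edge is not vertical, and $\partial_Yg$ drops strictly across it.

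Only finitely many families of cycles can arise in Lemma 3. By Lemma 2, one family $\mathcal C$ arises for a dense subset of some non-empty open set $O_1\times O_2\subset\mathcal A\times\mathbb R^S$. Put $\lambda=(\lambda_C)_{C\in\mathcal C}$, and shrink $O_1$ so that the maps $\lambda$ and $(q,\lambda)$ have constant rank.

The vectors $v$ that extend to a tangent vector along which $\lambda$ is stationary then form a continuously varying subspace. By density it contains $O_2$, so it is all of $\mathbb R^S$. Hence each level set of $\lambda$ in $O_1$ projects onto an open set of $q$. Choosing the level of a triple that gives $\mathcal C$, we obtain constants $c_C\ne0$ such that (2), together with
$$\gamma^Tr_Cq=c_C\qquad(C\in\mathcal C),\tag{5}$$
is solvable for an open set of $q$. The system is therefore solvable over $\mathbb R(q)$.

By averaging, some set $I$ of $\lfloor\delta S\rfloor$ antennas contains all the antennas of $\Omega(S^2)$ cycles in $\mathcal C$. Keep only these cycles, and let $J=[S]\setminus I$. The equations from $R_J$ define an affine space of dimension $\rho(J)\le D$ over $\mathbb R(q_J)$. In coordinates on this space, the other equations have coefficients of degree at most one in $q_I$. By Cramer's rule there are a solution $\gamma$ and a non-zero polynomial $\Delta\in\mathbb R(q_J)[q_I]$, of degree at most $D$, such that $\Delta\gamma$ is polynomial in $q_I$.

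We have $r_Cq=0$ on the subspace
$$\Pi_C=\{q_I:\ t_1^Tq=\dots=t_\ell^Tq\}.$$
Multiplying (5) by $\Delta$ shows that $\Delta$ vanishes on every $\Pi_C$. We show that its degree is too small for this.

Let $Q=\lceil\ln^2S\rceil$, and let $\prod q_j^{h_j}$ be the lexicographically leading monomial of $\Delta$. Call $j$ *heavy* if $h_j>Q/2$. There are at most $2D/Q=o(S)$ heavy antennas, and they meet $o(S^2)$ cycles. Discard those cycles, and keep $\Omega(S^2)$ of the rest that have a common length $\ell$.

Let $\Delta'$ be the coefficient of $\prod_{j\text{ heavy}}q_j^{h_j}$ in $\Delta$. It vanishes on every remaining $\Pi_C$. Choose its variables independently and uniformly from $[Q]$. Counting roots one variable at a time gives
$$\Pr(\Delta'\ne0)\ge\prod_{j\text{ not heavy}}(1-h_j/Q)\ge e^{-2D/Q}=e^{-o(S)}.\tag{6}$$

Let $E_C$ be the event $q_I\in\Pi_C$, and write $C\sim C'$ if two distinct cycles share an antenna. Suen's inequality, in Janson's form [18, Thm. 3], gives
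$$\Pr(\text{no }E_C\text{ occurs})\le\exp\Big(-\min\Big\{\frac{\mu^2}{8\Xi},\frac\mu{6\chi},\frac\mu2\Big\}\Big),$$
where
$$\mu=\sum_C\Pr(E_C),\qquad\Xi=\sum_{\{C,C'\}:\,C\sim C'}\Pr(E_C\cap E_{C'}),\qquad\chi=\max_C\sum_{C'\sim C}\Pr(E_{C'}).$$

The $\ell$ sums in one cycle are i.i.d., so all $E_C$ have the same probability $\psi\ge(2Q)^{1-\ell}$. Each $C$ has $O(S)$ neighbors. At most $100$ of them have an edge with both antennas in $C$. For any other neighbor $C'$, each edge has its own antenna outside $C$, so $\Pr(E_{C'}\mid E_C)\le Q^{1-\ell}=O(\psi)$.

Since $S\psi\to\infty$, we obtain $\mu=\Theta(S^2\psi)$, $\Xi=O(S^3\psi^2)$ and $\chi=O(S\psi)$. Thus $\Pr(\Delta'\ne0)\le e^{-\Omega(S)}$, contradicting (6). ∎

#### 3) Removing exceptional antennas

Let $\mathbb E_1$ be generated over $\mathbb C(p)$ by $\omega$ and the coefficients of the $x_k$. Let $\mathbb E_2$ also contain the conjugate coefficients. Put $\rho_0=\rho([S])\le L$. Since $\omega$ solves (2) at $q=p$, the transcendence degrees of $\mathbb E_1$ and $\mathbb E_2$ over $\mathbb C(p)$ are at most $L+\rho_0$ and $3L$.

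Let $\mathcal N_J$ be the space of matrices $\sigma$, supported on the columns $J$, with $\langle\sigma,\operatorname{dlog}z\rangle=0$ over $\mathbb E_2$. The difference of the two sides in Lemma 1 maps $\mathcal N_J$ into the span of the differentials of $\mathbb E_2$, with kernel $R_J$. So
$$\dim\mathcal N_J-\dim R_J\le3L.\tag{7}$$
With $\mathbb E_1$ in place of $\mathbb E_2$, the bound is $L+\rho_0$.

For $j\in J$, let $R^{(j)}$ and $\mathcal N^{(j)}$ be the spaces of $j$-th columns of $R_J$ and $\mathcal N_J$. For a subspace $\Lambda\subset\mathbb Q^H$, let $\operatorname{rk}\Lambda$ be the dimension of its span in $\mathcal V_J$. Removing $j$ from $J$ has two effects.

- It lowers the left side of (7) by $\dim\mathcal N^{(j)}-\dim R^{(j)}$.
- It raises $\rho(J)$ by at least $\operatorname{rk}R^{(j)}$. To see this, take $r_l\in R_J$ whose $j$-th columns are independent in $\mathcal V_J$, and suppose $\sum f_lr_lp\in R_{J\setminus\{j\}}p$ with $f_l\in\mathbb Q(p)$. Differentiating in $p_j$ gives $\sum f_lr_le_j\in R_Jp$, so all $f_l=0$.

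Start from the set in Lemma 4, and remove any antenna that violates
$$\operatorname{rk}R^{(j)}\le B,\qquad\dim\mathcal N^{(j)}-\dim R^{(j)}\le B,\tag{8}$$
until none does. This takes at most $4L/B\le\delta S$ steps. Fix the resulting $J$, put $\rho=\rho(J)$, and let $T_J$ be the set of pairs within $J$. Then
$$\rho>D,\qquad\rho\ge\rho_0,\qquad|T_J|\ge MN-2\delta S^2.\tag{9}$$
Since $\mathbb Q^H$ spans $\mathcal V_J$, every rational subspace satisfies
$$\dim\Lambda\le H-\rho+\operatorname{rk}\Lambda.\tag{10}$$

Write $z_j$ for the $j$-th column of $z$, and $z_t=(z_{k,t})_k$. For $t=(m,n)\in T_J$, put $\Lambda^0=R^{(m)}+R^{(n)}$. Let $\mathbb E_t$ be generated over $\mathbb E_2$ by the columns in $J\setminus\{m,n\}$ and by the monomials $z_m^\eta,z_n^\eta$ with $\eta\in\Lambda^0\cap\mathbb Z^H$. Define
$$\Sigma_t=\{\sigma\in\mathbb F^H:\ \langle\sigma,\operatorname{dlog}z_m\rangle=\langle\sigma,\operatorname{dlog}z_n\rangle=0\text{ over }\mathbb E_t\}.$$

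**Lemma 5.** *$\Sigma_t$ lies in a rational subspace $\Lambda_t$ with $\operatorname{rk}\Lambda_t\le4B$.*

*Proof.* Let $\Lambda_t$ be the smallest rational subspace containing $\Lambda^0$ and $\Sigma_t$. Let integer vectors $\eta_1,\dots,\eta_h$ form a basis of $\Lambda_t$ modulo $\Lambda^0$. Since $\mathbb F$ is uncountable, some $\sigma\in\Sigma_t$ lies in no smaller rational subspace containing $\Lambda^0$. So $\sigma\equiv\sum c_b\eta_b$ modulo $\Lambda^0$, with $\mathbb Q$-independent $c_b\in\mathbb F$.

By the Ax–Rosenlicht lemma, the $2h$ monomials $z_m^{\eta_b},z_n^{\eta_b}$ are algebraic over $\mathbb E_t(c_1,\dots,c_h)$. Their transcendence degree over $\mathbb E_t$ is therefore at most $h$.

On the other hand, every linear relation between $\operatorname{dlog}z_m$ and $\operatorname{dlog}z_n$ over $\mathbb E_t$ has coefficients in $(\mathcal N^{(m)}+\Lambda^0)\times(\mathcal N^{(n)}+\Lambda^0)$. By (8), the same transcendence degree is at least $2h-2B$. So $h\le2B$, and $\operatorname{rk}\Lambda_t\le\operatorname{rk}\Lambda^0+h\le4B$. ∎

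#### 4) The case $2\rho>L+7B+2$

We show that the two equations (1) are independent at nearly all pairs. At most $L$ of the elements $x_{k,t}\in\mathbb F$ are zero. Discard the at most $L/B\le S$ pairs $t$ for which more than $B$ of them are zero.

Put $g_t=(x_{k,t}z_{k,t})_k$ and $\bar g_t=(\bar x_{k,t}z_{k,t}^{-1})_k$. Differentiating (1) shows that $g_tt^T$ and $\bar g_tt^T$ lie in $\mathcal N_J$. Suppose these matrices, over the remaining pairs, are dependent modulo $R_J$:
$$\sum_t\sigma_tt^T\in R_J,\qquad\sigma_t=b_tg_t+b_t'\bar g_t.$$
Fix $t=(m,n)$ with $(b_t,b'_t)\ne(0,0)$.

For $n'\ne n$ we have $\langle\sigma_{mn'},\operatorname{dlog}z_m\rangle=0$ over $\mathbb E_t$, because $\mathbb E_t$ contains $z_{n'}$. Also $\sum_{n'}\sigma_{mn'}\in R^{(m)}$. Hence $\langle\sigma_t,\operatorname{dlog}z_m\rangle=0$ over $\mathbb E_t$. The same holds for $z_n$, so $\sigma_t\in\Sigma_t\subset\Lambda_t$.

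Each $z_{k,t}$ is a root of the polynomial $b_tx_{k,t}X^2-(\sigma_t)_kX+b'_t\bar x_{k,t}$, which is non-zero for all but $B$ values of $k$. By (10) and Lemma 5, the transcendence degree of $z_t$ over $\mathbb E_2$ is at most
$$\dim\Lambda_t+2+B\le L-\rho+5B+2.$$

Every relation among the entries of $\operatorname{dlog}z_t$ over $\mathbb E_2$ lies in $\mathcal N^{(m)}$. By (8) and (10), the same transcendence degree is at least $H-\dim\mathcal N^{(m)}\ge\rho-2B$. Together these bounds contradict $2\rho>L+7B+2$.

So the matrices are independent modulo $R_J$, and (7) gives
$$|T_J|\le\tfrac32L+S.\tag{11}$$

#### 5) The case $2\rho\le L+7B+2$

Here the first equation in (1) suffices. Let $\mathbb E$ be generated over $\mathbb E_1$ by all $z_j^\eta$ with $j\in J$ and $\eta\in R^{(j)}\cap\mathbb Z^H$. Number the transmitters in $J$ from $1$ to $M'$ and the receivers from $1$ to $N'$. Let $\tau(m,n)$ be the transcendence degree over $\mathbb E$ of the first $m$ transmit columns and the first $n$ receive columns. Put
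$$I_{mn}=\tau(m,n-1)+\tau(m-1,n)-\tau(m,n)-\tau(m-1,n-1).$$

Let $\mathbb E'_t\subset\mathbb E_t$ be generated over $\mathbb E$ by the transmit columns before $m$ and the receive columns before $n$. Then $I_{mn}$ is the dimension of the intersection of the spans of $\operatorname{dlog}z_m$ and $\operatorname{dlog}z_n$ over $\mathbb E'_t$. In particular, it is a non-negative integer.

Put $d=\sum_{j\in J}(H-\dim R^{(j)})$. Then $\tau(M',0)+\tau(0,N')\le d$. Since $R_J\subset\bigoplus_jR^{(j)}$, the version of (7) for $\mathbb E_1$ gives $\tau(M',N')\ge d-L-\rho_0$. Telescoping,
$$\sum_{m,n}I_{mn}=\tau(M',0)+\tau(0,N')-\tau(M',N')\le L+\rho.$$
Call $t$ *free* if $I_{mn}=0$. All but $L+\rho$ pairs are free. We show that at most $S$ pairs are free.

If $t$ is free, any relation $\langle\sigma,\operatorname{dlog}z_t\rangle=0$ over $\mathbb E'_t$ holds separately for $z_m$ and $z_n$, so $\sigma\in\Lambda_t$. For each rational $u\perp\Lambda_t$ there is therefore a derivation $\partial$ that kills $\mathbb E'_t$ and has $\partial z_{k,t}=u_kz_{k,t}$. Applying it repeatedly to (1) gives
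$$\sum_ku_k^hx_{k,t}z_{k,t}=0\qquad(h\ge0).$$
Choose $u$ so that $u_k=u_l$ only when $e_k-e_l\in\Lambda_t$. By Vandermonde's determinant, the terms $x_{k,t}z_{k,t}$ sum to zero over each class of the equivalence relation $e_k-e_l\in\Lambda_t$.

For a subspace $\mathcal U\subset\mathcal V_J$, let $n(\mathcal U)$ be the number of classes of $e_1,\dots,e_H$ modulo $\mathcal U$. Start with $\mathcal U=0$. As long as adding a subspace of dimension at most $4B$ reduces $n(\mathcal U)$ by more than a quarter, add it. The process stops with $\dim\mathcal U\le4B\log_{4/3}H\le28B\ln S$. Since the $e_k$ span $\mathcal V_J$,
$$n(\mathcal U)\ge\rho-\dim\mathcal U\ge12B\ln S.$$

Let $t$ be free. Adding the span of $\Lambda_t$ to $\mathcal U$ leaves at least $3n(\mathcal U)/4$ classes, so at least half of the $\mathcal U$-classes merge with no other. Each of these is a union of $\Lambda_t$-classes, so its subsum in (1) vanishes at $t$.

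By Theorem 1, a subsum of order $L'$ vanishes identically on $U$ for at most $6L'$ pairs. The orders of the subsums total at most $L$. Double counting shows that there are at most $12L/n(\mathcal U)\le S$ free pairs. Hence
$$|T_J|\le L+\rho+S\le\tfrac32L+4B+S.\tag{12}$$

In either case, (9) with (11) or (12) gives
$$MN\le\tfrac32L+2\delta S^2+5S/\delta\le(1-\epsilon/2)MN+5S/\delta.$$
This is false for large $S$, which proves Theorem 2. ∎

### D. Proof of Theorem 3

Almost surely the entries of $p$ are linearly independent over $\mathbb Q$. Write $b(\omega)=(e^{\mathrm i\omega(\xi_m+\zeta_n)})_{m,n}$. Put $L_1=2\lceil MN/3\rceil$, and define
$$\Phi(\omega,x)=\sum_{k=1}^{L_1}x_kb(\omega_k),\qquad(\omega,x)\in\mathbb R^{L_1}\times\mathbb C^{L_1}.$$
The complexified Jacobian of $(\Phi,\bar\Phi)$ has columns
$$\binom{b(\omega_k)}0,\qquad\binom0{b(-\omega_k)},\qquad\binom{x_kb'(\omega_k)}{-y_kb'(-\omega_k)},$$
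evaluated at $y=\bar x$. Its minors are entire functions of $(\omega,x,y)$.

Take distinct imaginary $\omega_k$, with $(x_k,y_k)=(1,0)$ for half of the indices and $(0,1)$ for the others. The matrix is then block diagonal. Up to column scaling, each block evaluates $3L_1/2\ge MN$ functions of the form $e^{cs}$ or $se^{cs}$, with real $c$, at $MN$ distinct real points. By Rolle's theorem, a non-zero real combination of these functions has fewer than $3L_1/2$ real zeros. So both blocks have full row rank.

Some maximal minor is therefore not identically zero. It cannot vanish on the whole totally real set $\{\omega\text{ real},\ y=\bar x\}$. Hence $\Phi$ maps some bounded open set, on which the $\omega_k$ are distinct and the $x_k$ are non-zero, onto an open set $O\subset\mathbb C^{M\times N}$.

Every complex vector is a multiple of a sum of two vectors with unimodular entries. So every $M\times N$ matrix is a combination of $4\min(M,N)$ outer products of such vectors. By Kronecker's theorem, each of these outer products is a limit of matrices $b(\omega)$ with $\omega\to\infty$.

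Thus $O$ contains a combination of at most $4\min(M,N)$ matrices $b(\omega)$ whose frequencies lie beyond the bounded set. Equating it with a value of $\Phi$ gives a non-trivial dependence among at most $L_1+4\min(M,N)$ of the $b(\omega)$. All these frequencies lie in $[-\pi Z,\pi Z]$ once $Z$ is large. ∎

### E. Proof of Corollary 2

Consider the solutions $h$ of
$$\prod_{k=1}^{2K}\Big(\frac d{ds}-\mathrm i\omega_k\Big)h=0,\qquad\omega\in[-\pi Z,\pi Z]^{2K},$$
whose initial data $(h(0),\dots,h^{(2K-1)}(0))$ form a unit vector. They depend continuously on $\omega$ and on the initial data, so they form a compact subset of $C[-1,1]$.

Each such $h$ is an exponential polynomial of order at most $2K$. By Theorem 1 or Theorem 2, none vanishes on the whole virtual array. Compactness and scaling give a finite $C$ such that
$$\sup_{|s|\le1}|h(s)|\le\frac C2\Big(\sum_{m,n}|h(\xi_m+\zeta_n)|^2\Big)^{1/2}$$
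for every solution $h$. Apply this to $h=\hat f-f$, whose samples have norm at most $2\sigma$. ∎
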